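\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath, amssymb, mathtools}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\imag}{Im}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\bbm}{\begin{bmatrix}}
\newcommand{\ebm}{\end{bmatrix}}
\newcommand{\inv}{^{-1}}
\newcommand{\pc}{^{\sim}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sys}{\Sigma}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
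\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE \bfseries
Passive and reciprocal realizations of linear\\
time-and-space-invariant systems without minimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Passivity and reciprocity are external properties that a physical model should display internally. For linear time-and-space-invariant (LTSI) systems, Shali and Sepulchre constructed a well-posed realization that does so, assuming minimality at every spatial frequency and a continuous compatible storage. This paper removes both assumptions. A system of order $n$ with continuous Fourier symbols has such a realization if and only if it is reciprocal, it is positive real at every frequency, and its impulse response at time zero is bounded. Order $n$ suffices when the realization may have measurable symbols. For systems with one port, the symbols can always be made continuous with order $2n$, in any spatial dimension, and this order is optimal for $n\geq2$. For two ports, we give a passive and reciprocal partial differential equation on $\bbR^3$ that has no internally passive realization of finite order with continuous symbols.
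\end{abstract}

\section{Introduction}

A passive system does not generate energy, and a reciprocal system responds in the same way when source and observer change places. For linear time-invariant (LTI) systems, the two properties can be made visible in a single realization, in which the energy is the squared norm of the state and the state variables are of two kinds, like capacitor voltages and inductor currents \cite{willems1972, anderson1973}. This realization can be computed by balancing \cite{reis2011}. The theory has been extended to uncontrollable systems \cite{hughes2019, hughes2018}, see also \cite{beattie2022} for passivity alone, and to systems on abstract Hilbert state spaces \cite{arov2012}.

For linear time-and-space-invariant (LTSI) systems \cite{bamieh2002, curtain2020}, one asks for more: the state should consist of finitely many fields, and the operators should commute with translations. Such a system is a family of LTI systems indexed by the spatial frequency. Following the study of relaxation systems in \cite{donchev2025}, Shali and Sepulchre \cite[Theorem~3]{shali2025} proved that a reciprocal LTSI system that is passive at every frequency has a well-posed, internally passive and self-dual realization. They assume that the system is minimal at every frequency, that it has a compatible storage depending continuously on the frequency, and that a boundedness condition holds. To our knowledge, this is the best available result. Its assumptions already exclude the Timoshenko beam, which is not minimal at frequency zero.

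In this paper, we determine what remains true without these assumptions. We call a realization with the structure obtained in \cite{shali2025} \emph{physical}, see Definition~\ref{def:physical}. For a system with $n$ state fields, $m$ ports and continuous Fourier symbols, we prove the following.
\begin{itemize}
\item A physical realization with measurable symbols exists if and only if the system is reciprocal, it is positive real at every frequency, and its impulse response at time zero is bounded. In that case $n$ fields suffice. If each field must be of the same kind at all frequencies, the sharp bound is $2n-1$ (Theorem~\ref{thm:main}).
\item Under the same conditions and for $m=1$, there is a physical realization with \emph{continuous} symbols and $2n$ fields. This number is optimal for $n\geq 2$. For general $m$, continuous symbols are available under a rank condition on the dissipation, and also whenever there is a continuous storage, which may be singular and need not be compatible (Theorem~\ref{thm:continuous}).
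\item For $m=2$, continuous symbols can be impossible with any finite number of fields, even for a partial differential equation on $\bbR^3$ that is minimal at every frequency (Theorem~\ref{thm:obstruction}).
\end{itemize}

The first result combines the LTI theory with a measurable selection. Most of the work goes into the second. Parametrizations of positive real systems, such as \cite{ober1992}, keep the McMillan degree fixed, whereas here the degree may drop and poles may collide on the imaginary axis. We add damping, realize the damped family, and then remove the damping while rotating the state coordinates so that the realization moves as little as possible. A length estimate from semialgebraic geometry shows that this process converges locally uniformly.

The paper is organized as follows. Section~\ref{sec:example} shows by an example what can happen when minimality is lost, and Section~\ref{sec:prelim} collects notation and known results. Section~\ref{sec:physical} characterizes the systems that have a physical realization. Continuous symbols are the subject of Section~\ref{sec:continuous}, and Section~\ref{sec:conclusion} concludes.

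\section{Motivating example}\label{sec:example}

Consider two relaxing fields on the real line with a common input and a nonlocal output:
\begin{equation}\label{eq:example}
\begin{gathered}
\frac{\partial z_1}{\partial t} = -z_1+u,\qquad \frac{\partial z_2}{\partial t} = -2z_2+u,\\
y(t,x) = z_1(t,x)+\tfrac14 z_2(t,x+1)+\tfrac14 z_2(t,x-1).
\end{gathered}
\end{equation}
At spatial frequency $\omega$, the transfer function is
\begin{equation*}
G_\omega(s)=\frac1{s+1}+\frac{\cos\omega}{2(s+2)}.
\end{equation*}
It is stable, it has real coefficients, and its real part at $s=j\nu$ is $(1+\nu^2)\inv+(4+\nu^2)\inv\cos\omega>0$. The system is therefore reciprocal and positive real at every frequency.

When $\cos\omega>0$, the function $G_\omega$ is the impedance of a circuit with two capacitors. When $\cos\omega<0$, one capacitor and one inductor are needed. The change takes place where the system fails to be minimal, so \cite[Theorem~3]{shali2025} does not apply. In fact, no realization with two fields of fixed kinds exists, see Example~\ref{ex:types}.

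This raises two questions. Do reciprocity and passivity always lead to a physical realization, and with how many fields? Can the realization be continued through the frequencies at which the structure changes, so that its symbols are continuous like those of the original model?

\section{Notation and preliminaries}\label{sec:prelim}

The open right half-plane is $\bbC_+$, the conjugate transpose of a matrix $A$ is $A^*$, and the spectral radius is $\rho(A)$. For a rational matrix $F$, we write $F\pc(s)=F(-s^*)^*$, so that $F\pc(s)=F(s)^*$ on the imaginary axis. A polynomial is Hurwitz if its roots have negative real parts. Polynomials of bounded degree are identified with their coefficient vectors. All matrices and coefficients are complex.

\subsection{Passive and reciprocal LTI systems}

Let $(A,B,C)$ be an LTI system of order $n$ with $m\times m$ transfer matrix $G(s)=C(sI-A)\inv B$. We call $G$ \emph{reciprocal} if $G(s^*)^*=G(s)$, that is, if all $CA^iB$ are self-adjoint. We call $G$ \emph{positive real} if it has no poles in $\bbC_+$ and $G(s)+G(s)^*\geq0$ there. It suffices to check this inequality outside a finite set, since it cannot hold on a punctured neighbourhood of a pole. A \emph{storage matrix} is a matrix $Q\geq0$ with
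\begin{equation*}
A^*Q+QA\leq0,\qquad C^*=QB.
\end{equation*}
Given one, let $W=(-A^*Q-QA)^{1/2}$ and $Z(s)=(sI-A)\inv B$. Then $G=Z^*(sI-A)^*QZ$, and hence
\begin{equation}\label{eq:balance}
G+G^*=2(\re s)\,Z^*QZ+(WZ)^*WZ
\end{equation}
at every $s$ outside the spectrum of $A$. In particular, $G$ is positive real. Conversely, by the positive real lemma, a minimal system with positive real $G$ has a storage matrix $Q>0$. A minimal system with reciprocal $G$ has an invertible $S=S^*$ with $A^*S=SA$ and $C^*=SB$. See \cite{willems1972, anderson1973}, and \cite[Section~III]{shali2025} for the complex setting.

We call a triple $(A,B,D)$ \emph{structured} if $D=D^*=D\inv$ and
\begin{equation}\label{eq:structured}
A+A^*\leq0,\qquad DA=A^*D,\qquad DB=B.
\end{equation}
Its transfer matrix is $B^*(sI-A)\inv B$, which is reciprocal and positive real. The converse is due to Willems \cite{willems1972}. We include a short proof that covers complex systems.

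\begin{lemma}\label{lem:lti}
A strictly proper, reciprocal and positive real $G$ is the transfer matrix of a structured triple whose order is the McMillan degree of $G$.
\end{lemma}
\proof
Take a minimal realization in coordinates in which $I$ is a storage matrix, and let $S$ be as above. If $Q>0$ is a storage matrix, then so is $Q'=SQ\inv S$, because $Q'B=C^*$ and
\begin{equation*}
A^*Q'+Q'A=SQ\inv(QA+A^*Q)Q\inv S\leq 0.
\end{equation*}
The storage matrices form a closed convex set. This set therefore contains the iterates $Q_0=I$, $Q_{i+1}=\frac12(Q_i+SQ_i\inv S)$, and their limit, which is $(S^2)^{1/2}$ as one sees by diagonalizing $S$. With $T=(S^2)^{1/4}$, the triple $(TAT\inv,TB,T\inv ST\inv)$ is structured and realizes $G$.
\endproof

We also need the following elementary bound.

\begin{lemma}\label{lem:norm}
If $A\in\bbC^{k\times k}$ and $A+A^*\leq0$, then $\norm A\leq2k\rho(A)$.
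\end{lemma}
\proof
After a unitary similarity, $A$ is upper triangular. The $2\times2$ principal minors of $A+A^*$ give $|A_{il}|^2\leq4\re A_{ii}\re A_{ll}$ for $i<l$. Thus no entry exceeds $2\rho(A)$ in modulus.
\endproof

\subsection{LTSI systems}

An LTSI system of \emph{order} $n$ with $m$ ports on $\bbR^d$ has the form
\begin{equation*}
\sys:\quad \frac{\dd}{\dd t}z(t)=\calA z(t)+\calB u(t),\qquad y(t)=\calC z(t),
\end{equation*}
where $z(t)\in L_2(\bbR^d,\bbC^n)$ and $u(t),y(t)\in L_2(\bbR^d,\bbC^m)$. After the spatial Fourier transform, the three operators act as multiplication by matrices $A_\omega$, $B_\omega$, $C_\omega$, called their \emph{symbols}. Symbols are Borel functions of $\omega\in\bbR^d$ that are bounded on compact sets, and every operator has its maximal domain. We call $\sys$ \emph{continuous} if its symbols are continuous. It is \emph{well-posed} if $\calA$ generates a $C_0$-semigroup and $\calB$, $\calC$ are bounded.

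We write $G_\omega$ for the transfer matrix of $\sys_\omega=(A_\omega,B_\omega,C_\omega)$. The impulse response $\calG(t)$ is the operator with symbol $C_\omega e^{A_\omega t}B_\omega$. Two systems are \emph{externally equivalent} if their impulse responses agree. This means that their transfer matrices agree for almost all $\omega$, and for all $\omega$ if both systems are continuous.

Following \cite{shali2025}, $\sys$ is \emph{reciprocal} if every $\calG(t)$ is self-adjoint. For continuous $\sys$, this holds if and only if every $G_\omega$ is reciprocal \cite[Theorem~1]{shali2025}. The system is \emph{weakly impedance passive} if every $\sys_\omega$ has a storage matrix $Q_\omega$. If $\omega\mapsto Q_\omega$ can be chosen continuous, we say that $\sys$ has a \emph{continuous storage}.

\subsection{Selection and factorization}

We use the following known results.
\begin{itemize}
\item[(F1)] \emph{Measurable selection} \cite{krn1965}. Let $\Gamma(\omega)$, $\omega\in\bbR^d$, be nonempty closed subsets of a Euclidean space. If $\{\omega:\Gamma(\omega)\cap O\neq\emptyset\}$ is Borel for every open $O$, then $\Gamma$ has a Borel selection.
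\item[(F2)] \emph{Spectral factorization} \cite{youla1961, ephremidze2010}. Let $P$ be a square polynomial matrix with $P(j\nu)\geq0$ for $\nu\in\bbR$ and $\det P\not\equiv0$. Then $P=F\pc F$ for a square polynomial matrix $F$ that is invertible on $\bbC_+$, and $F$ is unique up to a constant unitary left factor.
\item[(F3)] \emph{Semialgebraic choice} \cite[Chapter~6]{dries1998}. A family of nonempty sets with semialgebraic graph has a semialgebraic selection.
\item[(F4)] \emph{Uniform monotonicity}, a consequence of $C^1$ cell decomposition \cite[Chapters~3 and~7]{dries1998}. If $f:\Theta\times(0,1]\to\bbR$ is semialgebraic, there is an integer $\ell$ such that, for every $\theta\in\Theta$, the interval $(0,1]$ splits into finitely many points and at most $\ell$ open intervals on which $f(\theta,\cdot)$ is $C^1$ and monotone.
\end{itemize}
Here a set is semialgebraic if it is described by a finite Boolean combination of real polynomial inequalities, and a map is semialgebraic if its graph is. By the Tarski--Seidenberg theorem, the description may also contain quantifiers over real variables. Semialgebraic maps need not be continuous.

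\section{Physical realizations of LTSI systems}\label{sec:physical}

In this section, we characterize the continuous LTSI systems whose passivity and reciprocity can be displayed internally. We first express the desired structure through symbols.

\begin{definition}\label{def:physical}
A \emph{physical realization} of $\sys$ is an externally equivalent LTSI system $\bar\sys$ with symbols $(\bar A_\omega,\bar B_\omega,\bar B_\omega^*)$, together with a Borel map $\omega\mapsto D_\omega$, such that $\omega\mapsto\bar B_\omega$ is bounded and $(\bar A_\omega,\bar B_\omega,D_\omega)$ is structured for all $\omega$. It is \emph{continuous} if these three maps are continuous. It has \emph{type} $(p,q)$ if $D_\omega=\diag(I_p,-I_q)$ for all $\omega$.
\end{definition}

A physical realization has the properties listed in the conclusion of \cite[Theorem~3]{shali2025}. To state this, let $\calD$ be the operator with symbol $D_\omega$, and let $\calZ_1$ and $\calZ_2$ be its eigenspaces for $1$ and $-1$. They are translation invariant, and the state space is their orthogonal sum. For type $(p,q)$, they are $L_2(\bbR^d,\bbC^p)$ and $L_2(\bbR^d,\bbC^q)$.

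\begin{proposition}\label{prop:operators}
A physical realization is well-posed. It is internally impedance passive, that is,
\begin{equation}\label{eq:dissipation}
\norm{\bar z(t)}^2\leq\norm{\bar z(0)}^2+2\int_0^t\re\langle u(\tau),y(\tau)\rangle\,\dd\tau,
\end{equation}
and self-dual, with $\calD\bar\calA=\bar\calA^*\calD$ and $\calD\bar\calB=\bar\calC^*$. With respect to $\calZ_1\oplus\calZ_2$,
\begin{equation}\label{eq:blocks}
\bar\calA=\bbm\bar\calA_{11}&\bar\calA_{12}\\-\bar\calA_{12}^*&\bar\calA_{22}\ebm,\qquad
\bar\calC^*=\bar\calB=\bbm\bar\calB_1\\0\ebm,
\end{equation}
where the blocks are densely defined and $\bar\calA_{11}$, $\bar\calA_{22}$ are self-adjoint and nonpositive. The first identity holds on the functions with compactly supported Fourier transform, which form a core for $\bar\calA$.
\end{proposition}
\proof
The matrices $e^{\bar A_\omega t}$ are contractions and satisfy $\norm{e^{\bar A_\omega t}v-v}\leq t\norm{\bar A_\omega v}$. By dominated convergence, they define a $C_0$-semigroup whose generator extends $\bar\calA$. The generator equals $\bar\calA$, because an $L_2$ limit of difference quotients agrees almost everywhere with their pointwise limit. Inequality \eqref{eq:dissipation} holds at each frequency, and we integrate it over $\omega$.

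The adjoint $\bar\calA^*$ has symbol $\bar A_\omega^*=D_\omega\bar A_\omega D_\omega$, which together with $D_\omega\bar B_\omega=\bar B_\omega$ gives self-duality. Let $\bar\calA_{il}$ have symbol $\Pi_i\bar A_\omega\Pi_l$, where $\Pi_1=\frac12(I+D_\omega)$ and $\Pi_2=\frac12(I-D_\omega)$. Then \eqref{eq:structured} gives \eqref{eq:blocks} and the properties of the blocks. Truncation in frequency shows that the stated functions form a core.
\endproof

As for LTI systems \cite{anderson1973, hughes2018}, the number of states of each kind is governed by a Hankel matrix. For a continuous reciprocal $\sys$ of order $n$, let
\begin{equation*}
H_\omega=\big[C_\omega A_\omega^{i+l}B_\omega\big]_{i,l=0}^{n-1}.
\end{equation*}
Let $n_+$ and $n_-$ be the maxima over $\omega$ of the numbers of positive and of negative eigenvalues of this self-adjoint matrix.

\begin{theorem}\label{thm:main}
A continuous LTSI system $\sys$ of order $n\geq1$ has a physical realization if and only if
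\begin{equation}\tag{P}\label{eq:P}
\begin{gathered}
G_\omega\text{ is reciprocal and positive real for all }\omega,\\
\text{and}\quad\sup\nolimits_{\omega}\norm{C_\omega B_\omega}<\infty.
\end{gathered}
\end{equation}
In that case, the following hold.
\begin{enumerate}
\item[(a)] There is a physical realization of order $n$ with $\norm{\bar A_\omega}\leq2n\rho(A_\omega)$ for all $\omega$.
\item[(b)] There is a physical realization of type $(p,q)$ if and only if $p\geq n_+$ and $q\geq n_-$.
\item[(c)] We have $n_++n_-\leq2n-1$, and for every $n$ equality occurs for some one-port system. If every $\sys_\omega$ is minimal, then $n_++n_-=n$.
\end{enumerate}
\end{theorem}
\proof
Suppose that a physical realization exists. For almost all $\omega$, and so on a dense set, $G_\omega$ is reciprocal and positive real and $C_\omega B_\omega=\bar B_\omega^*\bar B_\omega$. Self-adjointness of $C_\omega A_\omega^iB_\omega$ and the bound on $C_\omega B_\omega$ extend to all $\omega$ by continuity. So does the inequality $G_\omega(s)+G_\omega(s)^*\geq0$ for $s\in\bbC_+$ outside the spectrum of $A_\omega$. Hence \eqref{eq:P} holds.

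Now assume \eqref{eq:P}. Let $\Gamma(\omega)$ be the set of structured triples $(\bar A,\bar B,D)$ of order $n$ such that $\norm{\bar A}\leq2n\rho(A_\omega)$ and
\begin{equation*}
\bar B^*\bar A^i\bar B=C_\omega A_\omega^iB_\omega\quad\text{for all }i\geq0.
\end{equation*}
Lemma~\ref{lem:lti} provides a minimal structured triple for $G_\omega$. The eigenvalues of its state matrix are poles of $G_\omega$, so the norm bound follows from Lemma~\ref{lem:norm}. Padding $\bar A$ and $\bar B$ with zeros, and the diagonal of $D$ with arbitrary signs, shows that $\Gamma(\omega)\neq\emptyset$.

The graph of $\Gamma$ is closed, so the set of $\omega$ for which $\Gamma(\omega)$ meets a given compact set is closed. Every open set is a countable union of compact sets, and thus (F1) yields a Borel selection. Its state matrix is bounded on compact sets, and $\norm{\bar B_\omega}^2=\norm{C_\omega B_\omega}$ is bounded. This proves sufficiency and (a).

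For any structured triple with transfer matrix $G_\omega$, \eqref{eq:structured} gives
\begin{equation}\label{eq:hankel}
H_\omega=K^*DK,\qquad K=\bbm\bar B&\bar A\bar B&\cdots&\bar A^{n-1}\bar B\ebm.
\end{equation}
Thus $D$ has at least as many eigenvalues of each sign as $H_\omega$. Each of the maxima $n_\pm$ is attained on an open set, which proves necessity in (b). For a minimal triple, $K$ has full row rank and the numbers are equal. If $p\geq n_+$ and $q\geq n_-$, padding and a unitary change of coordinates therefore give a triple with $D=\diag(I_p,-I_q)$ at every $\omega$. The same selection argument, with order $p+q$ and this $D$ fixed, completes (b).

If $G_\omega\neq0$, then $D\bar B=\bar B\neq0$ in a minimal triple, so $D$ has a positive eigenvalue. Hence $n_-\leq n-1$, while $n_+\leq n$. If every $\sys_\omega$ is minimal, then $H_\omega$ has constant rank $n$. Its inertia is then constant on the connected set $\bbR^d$, and $n_++n_-=n$. Finally, take
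\begin{equation}\label{eq:diagonal}
\begin{gathered}
A_\omega=-\diag(1,\dots,n),\quad B_\omega=\bbm1&\cdots&1\ebm^\top,\\
C_\omega=\bbm c_1(\omega)&\cdots&c_n(\omega)\ebm,
\end{gathered}
\end{equation}
with $c_1=1$ and $c_k=n^{-2}\cos\omega_1$ for $k\geq2$. Here $G_\omega(s)=\sum_kc_k(\omega)/(s+k)$, and \eqref{eq:P} follows from
\begin{equation}\label{eq:compare}
0<\re\frac1{j\nu+k}\leq n\re\frac1{j\nu+l},\qquad1\leq k,l\leq n.
\end{equation}
The matrix $H_\omega$ is congruent to $\diag(c_1(\omega),\dots,c_n(\omega))$ through a Vandermonde matrix. Hence $n_+=n$ and $n_-=n-1$.
\endproof

Theorem~\ref{thm:main} contains \cite[Theorem~3]{shali2025}. In that paper $\calB$ and $\calC$ are bounded, so reciprocity and weak impedance passivity alone imply \eqref{eq:P}. The boundedness condition imposed there concerns $C_\omega S_\omega\inv Q_\omega B_\omega$, which equals $C_\omega B_\omega$ because $Q_\omega B_\omega=C_\omega^*=S_\omega B_\omega$. We illustrate the theorem on two systems that are not minimal at every frequency.

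\begin{example}\label{ex:types}
For \eqref{eq:example}, the matrix $H_\omega$ is congruent to $\diag(1,\frac12\cos\omega)$, so $n_+=2$ and $n_-=1$. Two fields suffice if one of them may change its kind with the frequency, and otherwise exactly three are needed. For the Timoshenko beam and $\omega\neq0$, the matrix $H_\omega$ is congruent to the matrix $S_\omega$ in \cite[Example~2]{shali2025}, which has two eigenvalues of each sign. Since the maxima $n_\pm$ are attained on open sets, $n_+=n_-=2$. This agrees with the model by two velocities and two strains.
\end{example}

\section{Continuous physical realizations}\label{sec:continuous}

In this section, we ask whether a continuous system has a continuous physical realization. We start with a lemma on the choice of state coordinates and use it to construct continuous passive realizations. We then add reciprocity, and close with an obstruction for two ports.

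Let $\calE$ be the Euclidean space of triples $\psi=(A,B,W)$ of sizes $k\times k$, $k\times m$ and $r\times k$, with the Frobenius norm. Unitary matrices $U$ act on $\calE$ by the linear isometries
\begin{equation*}
U\cdot\psi=(UAU^*,UB,WU^*).
\end{equation*}
The derivative of this action at $U=I$ in a skew-adjoint direction $\xi$ is $\xi\diamond\psi=(\xi A-A\xi,\xi B,-W\xi)$. The distance between two orbits is a metric, and it equals the distance from any point of one orbit to the other orbit.

The next lemma uses curves that move orthogonally to the orbits. Such orthogonal lifts of single curves are studied in \cite{aklm2000}. What we need in addition is a length estimate that is uniform in a parameter.

\begin{lemma}\label{lem:lift}
Let $\Theta$ be a semialgebraic set, and let $\calO(\theta,\tau)$, $(\theta,\tau)\in\Theta\times[0,1]$, be a family of orbits with semialgebraic graph such that
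\begin{equation*}
\eta(\theta,\tau)=\dist\big(\calO(\theta,\tau),\calO(\theta,0)\big)
\end{equation*}
is continuous. Suppose that on $\Theta\times(0,1]$ there is a semialgebraic selection $\psi=(A,B,W)$ of $\calO$ such that $\psi$ and $\partial_\tau\psi$ are continuous and $(W,A)$ is observable. Then $\calO(\cdot,0)$ has a continuous selection on $\Theta$.
\end{lemma}
\proof
If $\xi\diamond\psi=0$, then $WA^i\xi=0$ for all $i$, so $\xi=0$. The least squares problem
\begin{equation*}
v(\theta,\tau)=\min_{\xi=-\xi^*}\norm{\partial_\tau\psi+\xi\diamond\psi}
\end{equation*}
therefore has a unique solution $\xi(\theta,\tau)$, which is continuous on $\Theta\times(0,1]$. Let $U$ solve $\partial_\tau U=U\xi$ with $U(\theta,1)=I$. Then $U$ is unitary and continuous, and $\phi=U\cdot\psi$ is a continuous selection of $\calO$ on $\Theta\times(0,1]$ with $\norm{\partial_\tau\phi}=v$. We claim that there is a constant $c$ such that
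\begin{equation}\label{eq:length}
\int_0^\tau v(\theta,\tau')\,\dd\tau'\leq c\max_{0\leq\tau'\leq\tau}\eta(\theta,\tau')
\end{equation}
for all $\theta$ and $\tau$.

To prove this, we compare $\phi$ with a possibly discontinuous selection. By (F3), there are semialgebraic maps $\zeta_0(\theta)\in\calO(\theta,0)$ and $V(\theta,\tau)$, with $V$ unitary, such that $\zeta=V\cdot\psi$ satisfies
\begin{equation}\label{eq:nearest}
\norm{\zeta(\theta,\tau)-\zeta_0(\theta)}=\eta(\theta,\tau).
\end{equation}
By (F4), there is an $\ell$ independent of $\theta$ such that, apart from finitely many points, $(0,1]$ consists of at most $\ell$ intervals on which all real coordinates of $V(\theta,\cdot)$ and $\zeta(\theta,\cdot)$ are $C^1$ and monotone. On these intervals,
\begin{equation*}
\norm{\partial_\tau\zeta}=\norm{\partial_\tau\psi+(V^*\partial_\tau V)\diamond\psi}\geq v.
\end{equation*}
By monotonicity and \eqref{eq:nearest}, the variation of one coordinate of $\zeta$ over the part of one interval that lies in $(0,\tau]$ is at most $2\max_{\tau'\leq\tau}\eta(\theta,\tau')$. Summing over coordinates and intervals gives \eqref{eq:length} with $c=2\ell\dim_{\bbR}\calE$.

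Since $\eta$ is continuous and $\eta(\cdot,0)=0$, the right-hand side of \eqref{eq:length} tends to zero with $\tau$, uniformly on compact subsets of $\Theta$. Thus $\phi(\cdot,\tau)$ converges uniformly on compact sets as $\tau\to0$. The limit is continuous on every compact subset of the metric space $\Theta$, hence on $\Theta$. Its value at $\theta$ lies in $\calO(\theta,0)$ because $\eta(\theta,\tau)\to0$.
\endproof

We apply the lemma to realizations built from a spectral factor. The matrix $M$ in the following proof is a form of Darlington's lossless extension \cite{darlington1939}. Its role here is to determine the realization up to a unitary change of coordinates, even when minimality is lost.

\begin{proposition}\label{prop:passive}
Let $\Theta$ be semialgebraic. Let $\chi$ be a monic polynomial of degree $n$, and let $N$ and $F$ be polynomial matrices of sizes $m\times m$ and $r\times m$ and degrees less than $n$, all depending continuously and semialgebraically on $(\theta,\tau)\in\Theta\times[0,1]$, with
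\begin{equation}\label{eq:factor}
\chi\pc N+\chi N\pc=F\pc F.
\end{equation}
Suppose that, on $\Theta\times(0,1]$, their $\tau$-derivatives are continuous and $\chi$ is Hurwitz. Then there are continuous maps $A$ and $B$ on $\Theta$, of sizes $nr\times nr$ and $nr\times m$, such that $A+A^*\leq0$ and $B^*(sI-A)\inv B$ equals $N/\chi$ at $\tau=0$.
\end{proposition}
\proof
Let $\varepsilon=(-1)^n$ and
\begin{equation*}
M=\frac1\chi\bbm N&-\varepsilon F\pc\\F&(\chi-\varepsilon\chi\pc)I_r\ebm.
\end{equation*}
Take $k=nr$. Let $\calO(\theta,\tau)$ be the set of $(A,B,W)\in\calE$ such that, with $L=\bbm B&W^*\ebm$,
\begin{equation}\label{eq:orbit}
\begin{gathered}
A+A^*+W^*W=0,\qquad\det(sI-A)=\chi^r,\\
L^*(sI-A)\inv L=M.
\end{gathered}
\end{equation}
After clearing denominators, these are polynomial identities in the coefficients. The graph of $\calO$ is therefore semialgebraic, and closed in $\Theta\times[0,1]\times\calE$. We verify the other assumptions of Lemma~\ref{lem:lift} in three steps.

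\emph{Step 1: a selection for $\tau>0$.} Let $(c,A_\chi)$ be the observable companion pair with
\begin{equation*}
c(sI-A_\chi)\inv=\bbm1&s&\cdots&s^{n-1}\ebm/\chi(s).
\end{equation*}
Let $X>0$ solve $A_\chi^*X+XA_\chi+c^*c=0$, and put $a=X^{1/2}A_\chi X^{-1/2}$ and $w=cX^{-1/2}$, so that $a+a^*+w^*w=0$. Let $\mathbf F$ be the block column of the coefficients $F_0,\dots,F_{n-1}$ of $F$, and define $\psi=(A,B,W)$ by
\begin{equation*}
A=a\otimes I_r,\quad B=(X^{1/2}\otimes I_r)\mathbf F,\quad W=w\otimes I_r.
\end{equation*}
This is a smooth semialgebraic function of $F$ and the Hurwitz polynomial $\chi$. The pair $(W,A)$ is observable, and the first two conditions in \eqref{eq:orbit} hold.

Let $M'=L^*RL$, where $R=(sI-A)\inv$. By construction, $M'_{21}=F/\chi$. Moreover,
\begin{equation*}
1-w(sI-a)\inv w^*=\frac{\det(sI+a^*)}{\det(sI-a)}=\frac{\varepsilon\chi\pc}{\chi},
\end{equation*}
so $M'_{22}=M_{22}$. The identity $R+R\pc=R\pc W^*WR$ gives
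\begin{align*}
M'_{11}+(M'_{11})\pc&=M_{21}\pc M_{21},\\
M'_{12}+M_{21}\pc&=M_{21}\pc M_{22}.
\end{align*}
The second equation yields $M'_{12}=-\varepsilon F\pc/\chi$. By \eqref{eq:factor}, the first is also satisfied by $N/\chi$ in place of $M'_{11}$. Both are strictly proper with all poles in the open left half-plane, so they coincide. Hence $M'=M$ and $\psi\in\calO$.

\emph{Step 2: a nonempty $\calO(\theta,\tau)$ is a single orbit.} The conditions \eqref{eq:orbit} are invariant under the action. Given a triple that satisfies them, let $\calK$ be the span of the columns of $A^iL$, $i\geq0$. This subspace is invariant under $A$ and under $A^*=-A-W^*W$. Substituting this expression for $A^*$ writes each $L^*(A^*)^iA^lL$ as a fixed polynomial in the blocks of the matrices $L^*A^hL$, which are the coefficients of $M$ at infinity. For a second triple in $\calO(\theta,\tau)$, marked by primes, the assignment $A^iLv\mapsto(A')^iL'v$ therefore defines a unitary map $\calK\to\calK'$. It sends $L$ to $L'$ and intertwines $A$ and $A'$.

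On $\calK^\perp$ we have $W=0$, so the restriction of $A$ to this subspace is skew-adjoint. The same holds for $A'$. The two restrictions have equal characteristic polynomials, since this is true on the whole space and on $\calK$ and $\calK'$. They are thus unitarily similar, and the two triples lie in one orbit.

\emph{Step 3: continuity.} The sets $\calO(\theta,\tau)$ are locally uniformly bounded. Indeed, Lemma~\ref{lem:norm} bounds $A$ in terms of the roots of $\chi$, we have $\norm W^2\leq2\norm A$, and $B^*B$ is the coefficient of $s^{n-1}$ in $N$. If $(\theta_i,\tau_i)\to(\theta,\tau)$, any sequence of points in $\calO(\theta_i,\tau_i)$ therefore has a subsequence converging to a point of $\calO(\theta,\tau)$. Taking $\tau_i>0$ shows that $\calO(\theta,0)$ is nonempty. With Step~2, it also follows that $\calO$ is continuous in the orbit metric, so $\eta$ is continuous.

Lemma~\ref{lem:lift} now gives a continuous selection of $\calO(\cdot,0)$, and its components $A$ and $B$ have the required properties.
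\endproof

We can now state the main result on continuous symbols. It makes no minimality assumption, and the orders do not depend on the spatial dimension $d$.

\begin{theorem}\label{thm:continuous}
Let $\sys$ be a continuous LTSI system of order $n$ with $m$ ports that satisfies \eqref{eq:P}.
\begin{enumerate}
\item[(a)] Suppose that, for each $\omega$, the rational matrix $G_\omega+G_\omega\pc$ is either zero or has a determinant that is not identically zero. Then $\sys$ has a continuous physical realization of type $(mn,mn)$. In particular, for $m=1$ there is always one of order $2n$.
\item[(b)] If $\sys$ has a continuous storage, then it has a continuous physical realization of type $(2n^2,2n^2)$.
\item[(c)] For $m=1$ and all $n\geq2$ and $d\geq1$, there is such a system $\sys$ whose continuous physical realizations all have order at least $2n$.
\end{enumerate}
\end{theorem}
\proof
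We begin with two observations. First, reciprocity can be imposed by doubling the state, a classical device in network synthesis \cite{anderson1973}. Suppose that $A+A^*\leq0$ and that $G=B^*(sI-A)\inv B$ is reciprocal. Then
\begin{equation*}
\bar A=\frac12\bbm A+A^*&A-A^*\\A-A^*&A+A^*\ebm,\quad\bar B=\bbm B\\0\ebm
\end{equation*}
and $D=\diag(I,-I)$ form a structured triple. Passing to normalized sums and differences of the two state components turns $\bar A$ into $\diag(A,A^*)$ and both blocks of $\bar B$ into $B/\sqrt2$. The transfer matrix is thus $\frac12(G(s)+G(s^*)^*)=G(s)$. For $G=G_\omega$ we have $\bar B^*\bar B=C_\omega B_\omega$, which is bounded. To prove (a) and (b), it is therefore enough to realize $G_\omega$ continuously by Proposition~\ref{prop:passive}, with $r=m$ and $r=2n$, respectively.

Second, for an $n\times n$ matrix $A$ with eigenvalues $\mu_i$, let
\begin{equation*}
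\chi_A(s)=\prod_{i=1}^n\big(s+|\re\mu_i|-j\imag\mu_i\big).
\end{equation*}
This polynomial has no roots in $\bbC_+$ and is continuous and semialgebraic in $A$. If $K(sI-A)\inv B$ has no poles in $\bbC_+$, then its product with $\chi_A$ is a polynomial matrix of degree less than $n$. Expansion at infinity shows that the coefficients of the product are polynomials in those of $\chi_A$ and in the matrices $KA^iB$.

\emph{Proof of (a).} Let $\Theta$ be the set of pairs $(\chi,N)$ such that $\chi$ is monic of degree $n$ without roots in $\bbC_+$, $\deg N<n$, $N/\chi$ is positive real, and $P=\chi\pc N+\chi N\pc$ satisfies $P=0$ or $\det P\not\equiv0$. This set is semialgebraic, and $\omega\mapsto(\chi_{A_\omega},\chi_{A_\omega}G_\omega)$ maps $\bbR^d$ continuously into it.

Since $P\geq0$ on the imaginary axis, $\deg P\leq2n-2$. If $P=0$, let $F=0$. Otherwise, let $F$ be the unique factor in (F2) with $F(1)>0$. Then $\deg F<n$, and $F$ is semialgebraic on $\Theta$. It is also continuous. Indeed, along a convergent sequence in $\Theta$, the factors $F_i$ are bounded because $F_i^*F_i=P_i$ on the imaginary axis. Every limit point $F'$ satisfies $(F')\pc F'=P$ and $F'(1)\geq0$. If $P=0$, then $F'=0$. Otherwise $\det F'\not\equiv0$, so $F'$ is invertible on $\bbC_+$ by Hurwitz's theorem, and $F'=F$ by uniqueness.

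For $(\chi,N)\in\Theta$ and $\tau\in[0,1]$, we add damping by setting
\begin{equation*}
\chi_\tau(s)=\chi(s+\tau),\quad N_\tau(s)=N(s+\tau)+\tau\frac{\dd\chi}{\dd s}(s+\tau)I.
\end{equation*}
With $\lambda_i$ the roots of $\chi$, this means that
\begin{equation*}
\frac{N_\tau}{\chi_\tau}(s)=\frac N\chi(s+\tau)+\sum_{i=1}^n\frac{\tau}{s+\tau-\lambda_i}I.
\end{equation*}
Let $\tau>0$. Then $\chi_\tau$ is Hurwitz, all terms on the right are positive real, and the sum gives
\begin{equation}\label{eq:strict}
P_\tau(j\nu)\geq\kappa(1+\nu^2)^{n-1}I,\qquad\nu\in\bbR,
\end{equation}
where $\kappa>0$ depends on $\chi$ and $\tau$. Hence $(\chi_\tau,N_\tau)\in\Theta$, and its factor $F_\tau$ is continuous and semialgebraic on $\Theta\times[0,1]$.

It remains to check that $\partial_\tau F_\tau$ exists and is continuous for $\tau>0$. Consider $F\mapsto F\pc F$ as a map from $\{F:\deg F<n,\ F(1)=F(1)^*\}$ to $\{P:\deg P\leq2n-2,\ P=P\pc\}$. Both are real vector spaces of dimension $m^2(2n-1)$. By \eqref{eq:strict}, $F=F_\tau$ is invertible on the closed right half-plane, and its coefficient of $s^{n-1}$ is invertible. Suppose that $E$ lies in the kernel of the derivative at $F$, that is, $F\pc E+E\pc F=0$. Then $K=EF\inv$ is proper, has no poles in the closed right half-plane, and satisfies $K=-K\pc$. It is therefore a constant skew-adjoint matrix. Self-adjointness of $E(1)=KF(1)$ gives $KF(1)+F(1)K=0$, and $F(1)>0$ forces $K=0$.

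The map thus has a smooth local inverse. By the continuity already proved, this inverse gives the normalized factors at nearby points of $\Theta$. So $\partial_\tau F_\tau$ is continuous, and Proposition~\ref{prop:passive} applies with $r=m$. Composing with the map from $\bbR^d$ to $\Theta$ proves (a).

\emph{Proof of (b).} Let $\Theta$ be the semialgebraic set of triples $(A,B,Q)$ of order $n$ with $Q\geq0$ and $A^*Q+QA\leq0$. Put $C=B^*Q$, and let $G$, $W$ and $Z$ be as in \eqref{eq:balance}. Since $G$ has no poles in $\bbC_+$, that identity shows that $WZ$ and $Q^{1/2}Z$ have none either. Define $\chi_\tau(s)=\chi_A(s+\tau)$ and
\begin{align*}
N_\tau(s)&=\chi_\tau(s)G(s+\tau),\\
F_\tau(s)&=\chi_\tau(s)\bbm W\\\sqrt{2\tau}\,Q^{1/2}\ebm Z(s+\tau).
\end{align*}
By the second observation, these are polynomial matrices with the regularity required in Proposition~\ref{prop:passive}. Identity \eqref{eq:factor} is \eqref{eq:balance} on the line $\re s=\tau$. The proposition applies with $r=2n$, and we compose with $\omega\mapsto(A_\omega,B_\omega,Q_\omega)$.

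\emph{Proof of (c).} For $k=1,\dots,n$, let $f_k\in\bbR^{1\times n}$ have $k$th entry $-1/n$ and all other entries $1$. Let $f$ be a continuous periodic curve in the convex hull of these vectors that passes through each of them. Consider \eqref{eq:diagonal} with $C_0=0$ and
\begin{equation*}
C_\omega=\min\{\norm\omega,1\}\,f(1/\norm\omega),\qquad\omega\neq0.
\end{equation*}
This system is continuous, and it satisfies \eqref{eq:P} by \eqref{eq:compare} and convexity. Each residue $c_k(\omega)$ takes both signs in every neighbourhood of $\omega=0$.

Take any continuous physical realization. Whenever $c_k(\omega)\neq0$, the pole $-k$ is an eigenvalue of $\bar A_\omega$. By continuity, it is an eigenvalue of $\bar A_0$. Suppose that it is algebraically simple. For small $\omega$, the matrix $\bar A_\omega$ then has a single eigenvalue near $-k$, which is simple and has a continuous eigenvector $v_\omega$. If $\omega=0$ or $c_k(\omega)\neq0$, this eigenvalue equals $-k$, and $v_\omega^*D_\omega$ is a left eigenvector by \eqref{eq:structured}. At these frequencies, simplicity gives $v_\omega^*D_\omega v_\omega\neq0$, and the residue is
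\begin{equation*}
c_k(\omega)=\frac{\bar B_\omega^*v_\omega v_\omega^*D_\omega\bar B_\omega}{v_\omega^*D_\omega v_\omega}=\frac{|\bar B_\omega^*v_\omega|^2}{v_\omega^*D_\omega v_\omega}.
\end{equation*}
The denominator has constant sign near $\omega=0$, a contradiction. Thus each of $-1,\dots,-n$ has multiplicity at least two as an eigenvalue of $\bar A_0$, and the order is at least $2n$.
\endproof

The rank condition in (a) allows a system to be lossless at some frequencies and dissipative at others. For two ports, it excludes only dissipation of rank one. We now show that this case is a real obstruction.

For $\omega\in\bbR^3$, write $\sigma=\omega_1^2+\omega_2^2$, $\delta=\omega_1^2-\omega_2^2$ and $\gamma=\omega_3$, and consider the symbols
\begin{equation}\label{eq:pde}
\begin{gathered}
A_\omega=\bbm-\gamma^2/2&-j\delta\gamma/2&-1&0\\
j\delta\gamma/2&-\sigma^2/2&0&-\sigma\\
1&\sigma&-1&1\\
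1&0&0&-1\ebm,\\
B_\omega=C_\omega^*=\bbm I_2\\0\ebm.
\end{gathered}
\end{equation}
Since $j\omega_i$ is the symbol of $\partial/\partial x_i$, this is a system of four partial differential equations with real constant coefficients.

\begin{theorem}\label{thm:obstruction}
The two-port system \eqref{eq:pde} is reciprocal, weakly impedance passive, and minimal at every frequency. No continuous LTSI system that is externally equivalent to it has a continuous storage, whatever its order. In particular, \eqref{eq:pde} has a physical realization of order four, but no continuous physical realization.
\end{theorem}
\proof
The first two states are directly actuated and measured. Minimality therefore reduces to controllability and observability of the lower right $2\times2$ block of $A_\omega$ through the two off-diagonal blocks. These properties hold already for the column $\bbm1&1\ebm^\top$ and the row $\bbm-1&0\ebm$.

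Eliminating the last two states gives $G_\omega=(sI+Y_\omega)\inv$, where, with $b(s)=1/(s+1)$,
\begin{equation*}
Y_\omega=\bbm b+b^2+\gamma^2/2&\sigma b+j\delta\gamma/2\\\sigma b-j\delta\gamma/2&\sigma^2/2\ebm.
\end{equation*}
Since $Y_\omega(s^*)^*=Y_\omega(s)$, the system is reciprocal. Let $h=b+b\pc=2bb\pc=2/(1-s^2)$. Then
\begin{equation*}
\Phi_\omega:=Y_\omega+Y_\omega\pc=\bbm h^2+\gamma^2&\sigma h+j\delta\gamma\\\sigma h-j\delta\gamma&\sigma^2\ebm.
\end{equation*}
On the imaginary axis $h$ is real and $\det\Phi_\omega=(\sigma^2-\delta^2)\gamma^2\geq0$, so $\Phi_\omega\geq0$. As $Y_\omega$ is proper and stable, the minimum principle gives $Y_\omega+Y_\omega^*\geq0$ on $\bbC_+$. Hence $sI+Y_\omega$ has positive definite self-adjoint part there, and $G_\omega$ is positive real. The positive real lemma gives weak impedance passivity, and Theorem~\ref{thm:main} gives a physical realization of order four.

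Suppose that a continuous system $(A'_\omega,B'_\omega,C'_\omega)$ with the same transfer matrices has a continuous storage. Let $W_\omega$ be the corresponding continuous matrix in \eqref{eq:balance}, and put
\begin{equation*}
E_\omega(s)=W_\omega(sI-A'_\omega)\inv B'_\omega\,(sI+Y_\omega(s)).
\end{equation*}
By \eqref{eq:balance} on the imaginary axis, $E_\omega\pc E_\omega=\Phi_\omega$. Choose $R>1$ such that $\norm{A'_\omega}\leq R$ for $\norm\omega\leq1$. For these $\omega$ and $|s|>R$, the matrix $E_\omega(s)$ is analytic in $s$ and continuous in $\omega$. Fix $0<\gamma<\min\{1,2/R^2\}$. The function $h^2+\gamma^2$ has four simple zeros, given by
\begin{equation*}
s^2=1\pm2j/\gamma.
\end{equation*}
They lie in $|s|>R$ and are permuted by $s\mapsto-s^*$.

Let $e_{1,\omega}$ and $e_{2,\omega}$ be the columns of $E_\omega$. At $\omega=(\alpha,0,\gamma)$, the matrix $\Phi_\omega$ annihilates $\bbm\alpha^2&-(h-j\gamma)\ebm^\top$. Since $E_\omega^*E_\omega=\Phi_\omega$ on the imaginary axis, $E_\omega$ annihilates this vector there, and hence identically in $s$. The same argument applies at $\omega=(0,\alpha,\gamma)$ with the opposite sign. Thus
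\begin{align*}
\alpha^2e_{1,\omega}&=(h-j\gamma)e_{2,\omega}&&\text{at }\omega=(\alpha,0,\gamma),\\
\alpha^2e_{1,\omega}&=(h+j\gamma)e_{2,\omega}&&\text{at }\omega=(0,\alpha,\gamma).
\end{align*}
For small $\alpha\neq0$, the column $e_{1,\omega}$ therefore vanishes at the two zeros of $h-j\gamma$ in the first case, and at the two zeros of $h+j\gamma$ in the second. Letting $\alpha\to0$, we find that $e=e_{1,(0,0,\gamma)}$ vanishes at all four zeros. So does $e\pc$. Then $e\pc e=h^2+\gamma^2$ has a multiple zero at each of these points, a contradiction.

Finally, a continuous physical realization would have the continuous storage $Q_\omega=I$.
\endproof

We end the section with two remarks on the scope of these results.

\begin{remark}
Theorem~\ref{thm:continuous}(b) gives an exact criterion for any number of ports. A continuous system that satisfies \eqref{eq:P} has a continuous physical realization if and only if some externally equivalent continuous system has a continuous storage. By Theorem~\ref{thm:obstruction}, this does not follow from reciprocity, passivity and minimality. In particular, no continuous change of model brings \eqref{eq:pde} under the assumptions of \cite[Theorem~3]{shali2025}, and discontinuous symbols cannot be avoided in Theorem~\ref{thm:main}.
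\end{remark}

\begin{remark}
With continuous instead of polynomial symbols, the obstruction occurs for all $d\geq1$ and $m\geq2$. Its proof uses only short segments $(\alpha,0,1/i)$ and $(0,\alpha,1/i)$, $0\leq\alpha\leq1/i$, for large integers $i$. We may therefore evaluate \eqref{eq:pde} along a continuous curve, parametrized by $\omega_1$, that runs through these pairs of segments in turn and reaches the origin at $\omega_1=0$. Adding decoupled ports does not help, because a storage matrix remains one when ports are deleted. Thus, in every spatial dimension, \eqref{eq:P} guarantees a continuous physical realization exactly when $m=1$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We showed that a continuous LTSI system has a physical realization exactly when it is reciprocal, positive real at every frequency, and has a bounded impulse response at time zero. With measurable symbols, the original order $n$ suffices, and fields of fixed kinds raise the worst case to $2n-1$. With continuous symbols, the worst case for one port is $2n$ when $n\geq2$. For two ports, there may be no continuous physical realization of any finite order.

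Two questions are left open. We have not determined the optimal orders in Theorem~\ref{thm:continuous} for $m\geq2$. Also, the operators that we construct are in general nonlocal, even when the given system is a partial differential equation. Theorem~\ref{thm:obstruction} rules out physical realizations by differential operators for some two-port systems on $\bbR^3$, and it would be useful to know when they exist for one port.

\begin{thebibliography}{99}

\bibitem{willems1972}
J.~C. Willems, ``Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates,'' \emph{Arch. Ration. Mech. Anal.}, vol.~45, pp.~352--393, 1972.

\bibitem{anderson1973}
B.~D.~O. Anderson and S.~Vongpanitlerd, \emph{Network Analysis and Synthesis: A Modern Systems Theory Approach}. Prentice-Hall, 1973.

\bibitem{reis2011}
T.~Reis and J.~C. Willems, ``A balancing approach to the realization of systems with internal passivity and reciprocity,'' \emph{Systems Control Lett.}, vol.~60, pp.~69--74, 2011.

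\bibitem{hughes2019}
T.~H. Hughes, ``On reciprocal systems and controllability,'' \emph{Automatica}, vol.~101, pp.~396--408, 2019.

\bibitem{hughes2018}
T.~H. Hughes, ``On the internal signature and minimal electric network realizations of reciprocal behaviors,'' \emph{Systems Control Lett.}, vol.~119, pp.~16--22, 2018.

\bibitem{beattie2022}
C.~Beattie, V.~Mehrmann, and H.~Xu, ``Port-Hamiltonian realizations of nonminimal linear time invariant systems,'' arXiv:2201.05355.

\bibitem{arov2012}
D.~Z. Arov and O.~J. Staffans, ``Symmetries in special classes of passive state/signal systems,'' \emph{J. Funct. Anal.}, vol.~262, 2012.

\bibitem{bamieh2002}
B.~Bamieh, F.~Paganini, and M.~A. Dahleh, ``Distributed control of spatially invariant systems,'' \emph{IEEE Trans. Automat. Control}, vol.~47, pp.~1091--1107, 2002.

\bibitem{curtain2020}
R.~Curtain and H.~Zwart, \emph{Introduction to Infinite-Dimensional Systems Theory: A State-Space Approach}. Springer, 2020.

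\bibitem{donchev2025}
T.~I. Donchev, B.~M. Shali, and R.~Sepulchre, ``Linear time-and-space-invariant relaxation systems,'' arXiv:2504.06009, 2025.

\bibitem{shali2025}
B.~M. Shali and R.~Sepulchre, ``Passive and reciprocal linear time-and-space-invariant systems,'' arXiv:2511.07258, 2025.

\bibitem{ober1992}
R.~Ober and P.~A. Fuhrmann, ``Diffeomorphisms between sets of linear systems,'' Report 82, Universit\"at Kaiserslautern, 1992.

\bibitem{krn1965}
K.~Kuratowski and C.~Ryll-Nardzewski, ``A general theorem on selectors,'' \emph{Bull. Acad. Polon. Sci.}, vol.~13, pp.~397--403, 1965.

\bibitem{youla1961}
D.~C. Youla, ``On the factorization of rational matrices,'' \emph{IRE Trans. Inform. Theory}, vol.~7, pp.~172--189, 1961.

\bibitem{ephremidze2010}
L.~Ephremidze, ``An elementary proof of the polynomial matrix spectral factorization theorem,'' arXiv:1011.3777, 2010.

\bibitem{dries1998}
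L.~van~den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{aklm2000}
D.~Alekseevsky, A.~Kriegl, M.~Losik, and P.~W. Michor, ``Lifting smooth curves over invariants for representations of compact Lie groups,'' \emph{Transform. Groups}, vol.~5, 2000, arXiv:math/9801029.

\bibitem{darlington1939}
S.~Darlington, ``Synthesis of reactance 4-poles which produce prescribed insertion loss characteristics,'' \emph{J. Math. and Phys.}, vol.~18, pp.~257--353, 1939.

\end{thebibliography}

\end{document}
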